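# Accuracy Limits of Open Stable Dynamic Consensus with Anonymous Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Franceschelli and Frasca showed that an open multi-agent system is stable when it contracts faster than its population can shrink, and applied this criterion to a consensus filter whose equilibrium only approximates the average. We ask how much of that bias is unavoidable. We consider anonymous, time-invariant rules with any finite number of state variables that send $b$ real numbers per link and step. Bias is the worst relative steady-state error on networks of degree at most $\Delta\ge4$ and algebraic connectivity at least $\lambda$, with $\lambda$ below an explicit threshold. Among linear rules that are open stable uniformly over all join/leave processes, connected or not, whose sizes obey $n_{k+1}\ge\beta^2n_k$, the least bias lies between two values of one explicit Chebyshev expression. The two differ only in a $\Delta$-dependent factor multiplying $\lambda$. In particular, the least bias is positive and has exact order $(1-\beta)^{2b}$ as $\beta\to1$, whereas cascades of proportional filters reach order $(1-\beta)^b$. The same bounds, with the contraction factor in place of $\beta$, hold for continuously differentiable contractive rules.

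## I. Introduction

A multi-agent system is *open* when agents can enter and exit while its algorithm is running. A basic task for such a system is dynamic consensus, in which every agent measures a reference and estimates the average of the references of those currently present [2].

Franceschelli and Frasca [1] proposed a stability theory for this setting. They measure the distance from the current equilibrium, normalized by the square root of the number $n_k$ of agents. They prove stability when the dynamics contracts by a factor $\gamma$, the disturbances due to openness are bounded, and $n_{k+1}\ge\beta^2n_k$ with $\beta>\gamma$. Their example is the proportional filter of [3], whose equilibrium is not the average. Tolerating faster departures calls for faster contraction, which moves the equilibrium further away. Is this loss a defect of that filter, or does open stability impose it on every algorithm?

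The literature offers improvements but, to our knowledge, no such limit. Multi-stage filters [4] reduce the bias by exchanging more numbers. Proportional-integral estimators [3], [5] and Open ADMM [6] remove it, but their equilibria are in general not unique, and [6] accordingly measures the distance from a set. The lower bounds of [7] for open systems concern the time needed to learn about newcomers, not the bias at rest. Those of [8], [9] concern convergence time on closed networks.

Our answer is expressed through the Chebyshev polynomial $T_b$ and the function

$$
\Phi_b(\gamma,\kappa)=1\Big/\,T_b\!\left(1+\frac{2\kappa}{1-\kappa}\Big(\frac{1+\gamma}{1-\gamma}\Big)^2\right).\tag{1}
$$

Let $\Delta\ge4$, let $c_\Delta=\frac12+2(\sqrt{\Delta-2}-1)^{-2}$, which is less than $13$, and suppose $c_\Delta\lambda<\frac12$. Consider anonymous time-invariant linear rules that send $b$ numbers per link and are uniformly open stable with parameter $\beta$. We prove that the infimum $\eta^\star$ of their bias satisfies

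$$
\Phi_b(\beta,c_\Delta\lambda)\ \le\ \eta^\star\ \le\ \Phi_b\big(\beta,\lambda/(2\Delta)\big).\tag{2}
$$

We prove the same for smooth nonlinear contractive rules, even if contraction is required only on the networks of connectivity at least $\lambda$.

The lower bound is the main contribution, and it faces two obstacles. First, a rule may treat each link differently, so its steady-state map need not be a function of the Laplacian. Second, paths and rings cannot serve as the hard cases: only finitely many have connectivity at least $\lambda$, and a polynomial filter averages exactly on any finite family of connected graphs. We use instead two copies of an expander, in which a tunable fraction of the links of one type cross between the copies. For large networks, the response of any rule is a rational function of that fraction, of degree at most $b$, and stability keeps its poles away from zero.

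Several tools are borrowed. Linearizing a smooth rule at consensus follows [8], and our test networks are 2-lifts as in [10]. Their limit is a variant of the Pytlik–Szwarc representations [11], with Haagerup's positive definite functions [12] as coefficients. The final estimate is a Chebyshev–Markov alternation argument [13]. The upper bound combines the cascade of [4] with Szegedy's walk [14], whose relation to Chebyshev polynomials is used in [15]. Quadratic acceleration [16], [5] and rational graph filters [17] are well known on fixed graphs. The walk is useful here because, once damped, it contracts the same norm on every graph.

*Structure of the paper.* Section II defines the rules and their bias. Section III proves the lower bound, and Section IV gives the algorithm that completes (2). Section V compares numerical values, and Section VI concludes.

## II. Open systems with limited bandwidth

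Fix $\Delta$. A *network* is a finite simple undirected graph in which every agent has ports $1,\dots,\Delta$, each edge occupies one port at each endpoint, and no port serves two edges. Networks need not be connected. We write $L$ for the Laplacian and $\mathcal G_\lambda$ for the family of networks whose second smallest Laplacian eigenvalue is at least $\lambda>0$. Unmarked norms are Euclidean, and $\bar u$ is the mean of the entries of $u$.

**Definition II.1 (Rule of bandwidth $b$).** Each agent $v$ has a state $x^v\in\mathbb R^m$, with $m$ arbitrary, and a reference $u^v\in\mathbb R$. At each step it sends $g_i(x^v,u^v)\in\mathbb R^b$ on port $i$ and receives the list of messages $z^v$, where an unused port returns the agent's own message. Its next state and its current estimate are

$$
x^v_+=f(x^v,u^v,z^v),\qquad y^v=h(x^v,u^v,z^v).
$$

The maps $f,g_i,h$ are continuously differentiable. They may depend on the set of ports in use and on design parameters such as $\Delta$ and $\lambda$, but not on the agent's label, the time, or the network size. The rule is *linear* if these maps are linear.

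On a network $G$ the rule defines a map $x_+=F_G(x,u)$. If $F_G(\cdot,u)$ has a unique fixed point, we call it $x^e$ and call the corresponding estimate $y^e$. Following [1], the rule is *$\gamma$-contractive* on a family of networks, with $\gamma\in(0,1)$, if

$$
\|F_G(x,u)-F_G(x',u)\|\le\gamma\|x-x'\|
$$

for all $x,x',u$ and all $G$ in the family.

For $\beta\in(0,1)$, a *$\beta$-process* is a sequence of networks $G_k$ whose sizes satisfy $n_{k+1}\ge\beta^2n_k$. Remaining agents apply the rule, departing agents are dropped, and arriving agents start from zero. Our lower bounds use no arrivals, so this last convention does not restrict them. The sequence $x^e_k$ is the trajectory of points of interest of [1], and we put $E_k=\|x_k-x^e_k\|/\sqrt{n_k}$.

**Definition II.2 (Uniform open stability).** A rule is *uniformly open stable with parameter $\beta$* if it has a unique fixed point for every network and reference vector, and for each $\Pi\ge0$ there is a radius $R$ with the following property. For each $R'>R$ there is $\delta>0$ such that, in every $\beta$-process with $\|u_k\|_\infty\le\Pi$, the condition $E_0<\delta$ implies $E_k<R'$ for all $k$.

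This is the open stability of [1] with constants that do not depend on the process, and in particular not on $n_0$. The stability proof in [1] produces constants of this kind.

**Definition II.3 (Bias).** The *bias* of a rule with unique fixed points on $\mathcal G_\lambda$ is the least $\eta\in[0,\infty]$ such that

$$
\|y^e-\bar u\mathbf 1\|\le\eta\,\|u-\bar u\mathbf 1\|\qquad\text{for all }G\in\mathcal G_\lambda\text{ and all }u.
$$

For example, the proportional filter $x_+=(1-\alpha)x-\varepsilon Lx+\alpha u$, $y=x$, has bandwidth one. For $0<\alpha<\frac12$ and $0<\varepsilon\le1/(2\Delta)$ it is $(1-\alpha)$-contractive. A cascade of $b$ such filters has bandwidth $b$ and steady state $y^e=(I+\varepsilon L/\alpha)^{-b}u$. Its bias is at most $(1+\varepsilon\lambda/\alpha)^{-b}$ and has exact order $\alpha^b$ as $\alpha\to0$.

**Assumption II.4.** The parameters satisfy $\Delta\ge4$ and $\kappa_0:=c_\Delta\lambda<\frac12$, where $c_\Delta=\frac12+\frac2\mu$ and $\mu=(\sqrt{\Delta-2}-1)^2$.

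This assumption is in force throughout Section III.

## III. Accuracy limits of open stable systems

We first turn open stability into a decay rate. We then construct the test networks, describe their limit, and prove an inequality for rational functions. The lower bound combines these four ingredients.

### A. What open stability requires

For a linear rule write $F_G(x,u)=A_Gx+B_Gu$.

**Proposition III.1 (Necessary decay rate).** *If a linear rule is uniformly open stable with parameter $\beta$, there is $K$ such that $\|A_G^k\|\le K\beta^k$ for every network $G$ and every $k$.*

*Proof.* Take zero references, so that $x^e_k=0$, and fix $R'$ and $\delta$ as in Definition II.2. By linearity, $E_k\le(R'/\delta)E_0$ in every $\beta$-process.

Replacing $G$ by disjoint copies of itself does not change $\|A_G^k\|$, so we may assume that it has $n\ge2c$ agents, where $c=\beta^2/(1-\beta^2)$. Fix $k$, set $n_j=n$ for $j\ge k$, and set $n_j=\lfloor n_{j+1}/\beta^2\rfloor$ for $j<k$. Then $n_j-c\ge(n_{j+1}-c)/\beta^2$ for $j<k$, so $n_0\ge\beta^{-2k}n/2$.

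Let $G_j$ consist of $G$ and $n_j-n$ isolated agents. Start $G$ from any state $x$ and the isolated agents from zero. This is a $\beta$-process, and therefore

$$
\|A_G^kx\|\le\frac{R'}{\delta}\sqrt{\frac n{n_0}}\,\|x\|\le\frac{\sqrt2R'}{\delta}\,\beta^k\|x\|.\qquad\blacksquare
$$

### B. Test networks

Call a network *colored* if all ports are in use and every edge has the same port number at both ends. Its edges form $\Delta$ perfect matchings, with symmetric permutation matrices $P_1,\dots,P_\Delta$.

A word $w=i_1\cdots i_\ell$ in the letters $1,\dots,\Delta$ is *reduced* if consecutive letters differ. We write $P_w=P_{i_1}\cdots P_{i_\ell}$. We single out the letter $a=\Delta$ and let $\#w$ be the number of its occurrences in $w$.

We use two known facts about independent uniform perfect matchings on $n$ points, with $n$ even and tending to infinity.

- For fixed $d\ge3$ and $\epsilon>0$, the union of $d$ matchings has second largest adjacency eigenvalue at most $2\sqrt{d-1}+\epsilon$ with probability tending to one [18].
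- For fixed $d\ge3$ and $g$, the probability that the union is simple and has girth greater than $g$ stays bounded away from zero [19], [20].

Apply the first fact with $d=\Delta-1$ and the second with $d=\Delta$. We obtain colored *base networks* $G^0_j$, with girth tending to infinity, in which the first $\Delta-1$ matchings alone have algebraic connectivity $\mu_j$ with $\liminf\mu_j\ge\mu$. Since $\lambda<\mu$, these networks belong to $\mathcal G_\lambda$ for large $j$.

**Lemma III.2 (Two coupled expanders).** *For each $\kappa\in(0,1)$ there are colored networks $G_j^\kappa$ and unit vectors $\chi_j\perp\mathbf 1$ such that*

$$
\langle\chi_j,P_w\chi_j\rangle\to(1-2\kappa)^{\#w}\quad\text{for every reduced word }w.\tag{3}
$$

*If $\kappa>\kappa_0$, then $G_j^\kappa\in\mathcal G_\lambda$ for all large $j$.*

*Proof.* Let $G^0_j$ have $n$ agents. Give each edge of matching $a$ the sign $-1$ independently with probability $\kappa$, and give every other edge the sign $+1$. The agents of $G_j^\kappa$ are the pairs $(v,\pm1)$. An edge $vv'$ of sign $s$ gives the two edges joining $(v,\pm1)$ to $(v',\pm s)$, with the same port number. Put $\chi_j(v,\pm1)=\pm1/\sqrt{2n}$.

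The left side of (3) is the average, over starting agents, of the product of the signs along the path with labels $w$. Once the girth exceeds the length of $w$, each such path has distinct edges, so each product has mean $(1-2\kappa)^{\#w}$. Each path shares edges with a bounded number of others, so the average has variance $O(1/n)$. A diagonal choice of signs now gives (3) for all $w$. Taking $w=a$ shows that the fraction $\kappa_j$ of negative edges in matching $a$ tends to $\kappa$.

On vectors that are even under the exchange of the two copies, the Laplacian acts as that of $G_j^0$. On odd vectors it acts as the signed Laplacian, whose quadratic form is $\mathcal E(p)=\sum_{vv'}(p^v-s_{vv'}p^{v'})^2$. Write $p=\bar p\mathbf 1+\hat p$, and let $\Sigma$ be the sum of $(p^v+p^{v'})^2$ over the negative edges. Then $\mathcal E(p)\ge\Sigma+\mu_j\|\hat p\|^2$.

The $\kappa_jn/2$ negative edges are disjoint, so the triangle and Cauchy–Schwarz inequalities give

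$$
\sqrt{\kappa_j}\,\|\bar p\mathbf 1\|\le\sqrt{\Sigma/2}+\|\hat p\|\le\sqrt{(1/2+1/\mu_j)\,\mathcal E(p)}.
$$

Squaring and adding $\kappa_j\|\hat p\|^2\le\mathcal E(p)/\mu_j$ yields $\kappa_j\|p\|^2\le(1/2+2/\mu_j)\mathcal E(p)$. The least eigenvalue on odd vectors thus has lower limit at least $\kappa/c_\Delta$, which exceeds $\lambda$ when $\kappa>\kappa_0$. ∎

### C. The limit of the test networks

Let $\mathcal H$ be the complex Hilbert space with orthonormal basis $e_w$, indexed by the reduced words that are empty or end in $a$. Let $i\cdot w$ be the word obtained by deleting the first letter of $w$ if it is $i$, and by prepending $i$ otherwise. For $\theta\in\mathbb C$ define operators $Q_1,\dots,Q_\Delta$ as follows.

- For $i\ne a$, let $Q_ie_\emptyset=e_\emptyset$, and let $Q_ie_w=e_{i\cdot w}$ for $w\ne\emptyset$.
- Let $Q_ae_w=e_{a\cdot w}$ for $w\notin\{\emptyset,a\}$. On the span of $e_\emptyset$ and $e_a$, let $Q_a$ have the matrix

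$$
J_\theta=\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix}.
$$

Only this $2\times2$ block depends on $\theta$. For real $\theta$, all the $Q_i$ are self-adjoint involutions.

For real $\theta$ and a unit vector $e\in\mathcal H$, we say that a sequence of colored networks *realizes* $(\theta,e)$ if it carries real unit vectors $\chi_j$ with $\langle\chi_j,P_w\chi_j\rangle\to\langle e,Q_we\rangle$ for all reduced $w$. The subspace *generated* by $e$ is the closed span of the vectors $Q_we$.

**Lemma III.3 (Realization).**

1. *If $\theta$ is real and $\sin\theta\ne0$, then $e_\emptyset$ generates $\mathcal H$, and the networks $G_j^\kappa$ with $\kappa=\sin^2(\theta/2)$ realize $(\theta,e_\emptyset)$.*
2. *If $\theta=0$, then $e_\emptyset$ and $e_a$ generate $\mathbb Ce_\emptyset$ and its orthogonal complement, respectively. The base networks realize both $(0,e_\emptyset)$ and $(0,e_a)$.*

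*Proof.* Prepending one letter at a time shows that, for reduced $w$,

$$
Q_we_\emptyset=(\cos\theta)^{\#w}e_\emptyset+\sin\theta\sum_p(\cos\theta)^{\#w-\#p}e_p,
$$

where $p$ runs over the prefixes of $w$ that end in $a$. If $w$ ends in $a$, the coefficient of $e_w$ is $\sin\theta$. When this is nonzero, induction on the length shows that $e_\emptyset$ generates every basis vector. Since $\cos\theta=1-2\kappa$, part 1 follows from (3).

For $\theta=0$, all the $Q_i$ fix $e_\emptyset$, which is realized by $\mathbf 1/\sqrt n$. The vector $Q_we_a$ equals $-e_w$ if $w$ ends in $a$, and $e_{wa}$ otherwise. Hence $e_a$ generates $e_\emptyset^\perp$, and $\langle e_a,Q_we_a\rangle$ is $1$ for $w=\emptyset$, $-1$ for $w=a$, and $0$ otherwise. Because the girth tends to infinity, these values are realized by the vector with entries $\pm1/\sqrt2$ at the two ends of one edge of matching $a$. ∎

### D. An extremal inequality

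**Lemma III.4 (Rational functions with a pole-free disk).** *Let $\omega_0,\tau>0$. Let $r$ be a real rational function of degree at most $b$, with no pole in $|\omega|<\tau^2$ and with $|r|\le\eta$ on $(\omega_0,\infty)$. Then $|r(0)|\le\eta\,T_b(1+2\omega_0/\tau^2)$.*

*Proof.* The constant case is clear, so let $r$ have degree $d\ge1$. The map $\omega(s)=-4\omega_0s/(1-s)^2$ satisfies $\omega(s)=\omega(1/s)$. It sends the unit circle onto $[\omega_0,\infty]$ and the open unit disk bijectively onto the complement. Thus $r\circ\omega$ has $d$ poles $s_1,\dots,s_d$ in the disk, symmetric under conjugation, and its other poles are their reciprocals.

Since $\tau^2\le|\omega(s_i)|\le4\omega_0|s_i|/(1-|s_i|)^2$, we have $|s_i|\ge s_*$, where $s_*\in(0,1)$ is defined by $(s_*+s_*^{-1})/2=1+2\omega_0/\tau^2$.

Let $\mathcal B$ be the Blaschke product with zeros $s_i$ and $\mathcal B(0)=\prod|s_i|\ge s_*^b$. The function $\mathcal C=(\mathcal B+1/\mathcal B)/2$ has the same poles as $r\circ\omega$. It is real on the circle and takes the values $\pm1$ alternately at $2d$ points there.

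Suppose $|r(0)|>\eta\,\mathcal C(0)$. Then $\mathcal C-\frac{\mathcal C(0)}{r(0)}\,r\circ\omega$ alternates in sign at those points. It therefore has $2d$ zeros on the circle and another at the origin. This is impossible for a nonzero rational function with at most $2d$ poles. Hence

$$
|r(0)|\le\eta\,\mathcal C(0)\le\eta\,\frac{s_*^b+s_*^{-b}}2=\eta\,T_b(1+2\omega_0/\tau^2).\qquad\blacksquare
$$

### E. The lower bound

**Theorem III.5 (Unavoidable bias).** *Let Assumption II.4 hold and let $\gamma\in(0,1)$. Suppose that a rule of bandwidth $b$ is either*

*(a) linear and uniformly open stable with parameter $\beta=\gamma$, or*

*(b) $\gamma$-contractive on $\mathcal G_\lambda$.*

*Then its bias is at least $\Phi_b(\gamma,c_\Delta\lambda)$.*

*Proof.* We may assume that the bias $\eta$ is finite. There are five steps.

**Step 1: Linearization.** Consider a colored network with $u=0$. In case (a) the equilibrium is zero. In case (b), for a network in $\mathcal G_\lambda$, the states that are equal across agents form a closed invariant set, which must contain the equilibrium. The map induced on this set does not depend on the colored network, so neither does the common equilibrium state.

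In both cases the Jacobian of $(x,u)\mapsto(x_+,y)$ at equilibrium has the form

$$
\begin{pmatrix}A&B\\C&D\end{pmatrix}=I\otimes M_0+\sum_{i=1}^\Delta P_i\otimes M_i,\tag{4}
$$

with fixed $(m+1)\times(m+1)$ matrices $M_i$. For $i\ge1$, the matrix $M_i$ factors through the derivative of $g_i$, so its rank is at most $b$.

We have $\|A^k\|\le K\gamma^k$. In case (a) this holds on all colored networks, by Proposition III.1. In case (b) it holds on those in $\mathcal G_\lambda$, with $K=1$.

By the implicit function theorem, the derivative of $u\mapsto y^e$ at zero is $H=D+\sum_{k\ge0}CA^kB$. On $\mathcal G_\lambda$, Definition II.3 gives

$$
H\mathbf 1=\mathbf 1,\qquad\|H\chi\|\le\eta\|\chi\|\quad\text{for }\chi\perp\mathbf 1.\tag{5}
$$

**Step 2: Passage to the limit.** Replace $P_i$ by $Q_i$ in (4). Call the resulting operator $\mathcal M(\theta)$, with blocks $A(\theta),\dots,D(\theta)$. Whenever $I-A(\theta)$ is invertible, put

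$$
\varphi(\theta)=\big\langle e_\emptyset,\big[D(\theta)+C(\theta)(I-A(\theta))^{-1}B(\theta)\big]e_\emptyset\big\rangle .
$$

Suppose that $(\theta,e)$ is realized by networks on which $\|A^k\|\le K\gamma^k$. For a finite sum $x=\sum_wQ_we\otimes c_w$, both $\|x\|^2$ and $\|A(\theta)^kx\|^2$ are finite linear combinations of the numbers $\langle e,Q_we\rangle$. They are therefore the limits of the same quantities for $\sum_wP_w\chi_j\otimes c_w$. It follows that $\|A(\theta)^k\|\le K\gamma^k$ on the subspace generated by $e$, tensored with $\mathbb C^m$.

In the same way, each term of the series for $\langle\chi_j,H\chi_j\rangle$ converges to its counterpart in $\mathcal H$. The terms are $O(\gamma^k)$ uniformly in $j$, so the sums converge too.

Let $\Theta=\{\theta\in\mathbb R:\kappa_0<\sin^2(\theta/2)<1\}$. Lemmas III.2 and III.3, together with (5), now show that $\|A(\theta)^k\|\le K\gamma^k$ on $\Theta\cup\{0\}$ and that

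$$
\varphi(0)=1,\qquad\varphi(\theta)=\varphi(-\theta)\in[-\eta,\eta]\quad\text{for }\theta\in\Theta.\tag{6}
$$

**Step 3: The operator $I-A(\theta)$ is invertible for all complex $\theta$ with $|\theta|<\ln(1/\gamma)$.** Write $A(\theta)=A_0+A_1\cos\theta+A_2\sin\theta$ and $z=e^{\mathrm i\theta}$.

In case (a), the bound $\|A(\theta)^k\|\le K\gamma^k$ of Step 2 holds for every real $\theta$ with $\sin\theta\ne0$, and by continuity for every real $\theta$. The operators $z^{\pm k}A(\theta)^k$ are polynomials in $z^{\pm1}$. The maximum principle gives $\|A(\theta)^k\|\le K(\gamma e^{|\operatorname{Im}\theta|})^k$, so the Neumann series converges.

In case (b), we have $\|A(\theta)\|\le\gamma$ at $\theta=0$, at $\theta=\pm\pi/2$ because $\kappa_0<\frac12$, and at $\theta=\pi$ by continuity. Taking differences gives $\|A_1\|,\|A_2\|\le\gamma$. Thus

$$
\|A(\theta)\|\le\gamma\big(1+|\cos\theta-1|+|\sin\theta|\big)\le\gamma e^{|\theta|}<1.
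$$

**Step 4: The function $\varphi$ is rational of degree at most $b$ in $\omega=\tan^2(\theta/2)$.** Factor $M_a=M'M''$, where $M'$ has $b$ columns and $M''$ has $b$ rows. Let $\iota:\mathbb C^2\to\mathcal H$ be the embedding onto the span of $e_\emptyset,e_a$, and let $X=(J_\theta-J_0)\otimes I_b$. The steady-state equation $(x,y)=\mathcal M(\theta)(x,u)$ can be written as

$$
(x,y)=\mathcal M(0)(x,u)+(\iota\otimes M')\psi,\qquad \psi=Xo,\qquad o=(\iota^*\otimes M'')(x,u).
$$

Take $u=e_\emptyset$. Since $I-A(0)$ is invertible, the first equation determines $x$ and $y$ as affine functions of $\psi\in\mathbb C^{2b}$. Hence

$$
o=o_0+N\psi,\qquad\langle e_\emptyset,y\rangle=1+\ell^{\mathsf T}\psi,
$$

where $o_0$, $N$ and $\ell$ do not depend on $\theta$.

If $I-A(\theta)$ is invertible, so is $I-XN$. Indeed, a solution of $\psi=XN\psi$ gives a steady state with $u=0$, which forces $x=0$, $o=0$ and $\psi=0$. For all such $\theta$, the matrix determinant lemma gives

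$$
\varphi(\theta)=1+\ell^{\mathsf T}(I-XN)^{-1}Xo_0=\frac{\det\big(I-X(N-o_0\ell^{\mathsf T})\big)}{\det(I-XN)}.
$$

Now $J_\theta=zJ^++z^{-1}J^-$, where the matrices

$$
J^\pm=\frac12\begin{pmatrix}1&\mp\mathrm i\\ \mp\mathrm i&-1\end{pmatrix}
$$

have rank one. In each determinant, the matrix coefficients of $z$ and $z^{-1}$ therefore have rank at most $b$. Both determinants are thus Laurent polynomials with exponents between $-b$ and $b$, and $\varphi$ agrees with a rational function of $z$ of degree at most $2b$.

By (6), this function is invariant under $z\mapsto1/z$. It is consequently a rational function of degree at most $b$ in $\cos\theta$, and so also in $\omega=(1-\cos\theta)/(1+\cos\theta)$. We call it $r(\omega)$. By (6) again, $r$ is real.

**Step 5: Conclusion.** Put $\omega_0=\kappa_0/(1-\kappa_0)$ and $\tau=(1-\gamma)/(1+\gamma)$. By (6), $r(0)=1$ and $|r|\le\eta$ on $(\omega_0,\infty)$. If $|\omega|<\tau^2$, then $\theta=2\arctan\sqrt\omega$ satisfies

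$$
|\theta|\le2\operatorname{artanh}\sqrt{|\omega|}<\ln(1/\gamma).
$$

By Steps 3 and 4, $r$ has no pole at such $\omega$. Lemma III.4 gives $1\le\eta\,T_b(1+2\omega_0/\tau^2)$, which is the claim. ∎

## IV. Application: Open Wave Dynamic Consensus

The proof above locates the most useful pole at $\omega=-\tau^2$. We now build a rule whose $b$ poles all approach that point, using a damped wave that travels along the links.

Consider vectors with one entry for each port of each agent. Let $S$ exchange the entries at the two ends of every edge and fix those of unused ports. Let $Z$ be the isometry given by $(Zu)^{v,i}=u^v/\sqrt\Delta$. Define

$$
U=(2ZZ^{\mathsf T}-I)S,\qquad W=Z^{\mathsf T}SZ=I-L/\Delta.
$$

The matrix $U$ is orthogonal on every network. To apply it, an agent sends one number on each port, and replaces each number received by twice the mean of all the numbers received minus that number.

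Let $0<\sigma<\gamma<1$, $\nu=\gamma-\sigma$ and $0<\lambda<2\Delta$. Put

$$
q(t)=\frac{1-\sigma t}{1-2\sigma t+\sigma^2},\qquad \xi(t)=2\,\frac{q(t)-q(-1)}{q(1-\lambda/\Delta)-q(-1)}-1 .
$$

Since $\xi$ is affine in $q$, there are coefficients $a_0,\dots,a_b$ with $\sum_ja_jq(t)^j=T_b(\xi(t))/T_b(\xi(1))$.

**Dynamics 1 (Open Wave Dynamic Consensus).** Each agent stores $b$ numbers per port, forming port vectors $x^{(1)},\dots,x^{(b)}$. Arriving agents set them to zero. The remaining agents apply

$$
x^{(1)}_+=\sigma Ux^{(1)}+Zu,\qquad x^{(j)}_+=\sigma Ux^{(j)}+\nu ZZ^{\mathsf T}x^{(j-1)}\quad(2\le j\le b).
$$

The estimate is

$$
y=a_0u+\sum_{j=1}^ba_j\nu^{1-j}Z^{\mathsf T}x^{(j)}.
$$

**Theorem IV.1 (Accuracy and stability of Dynamics 1).** *Dynamics 1 is a linear rule of bandwidth $b$ with the following properties.*

1. *It is $\gamma$-contractive on all networks.*
2. *Its bias is at most $\eta=\Phi_b(\sigma,\lambda/(2\Delta))$.*
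3. *It is uniformly open stable for every $\beta\in(\gamma,1)$.*
4. *Consider a $\beta$-process in $\mathcal G_\lambda$ with $\beta>\gamma$ and $\|u_k\|_\infty\le\Pi$. Suppose that at each step at most $\zeta n_k$ agents join, leave, or undergo a change of links, ports or reference. Then*
$$
\limsup_{k\to\infty}\frac{\|y_k-\bar u_k\mathbf 1\|}{\sqrt{n_k}}\le(\eta+\epsilon(\zeta))\,\Pi,
$$
*where the function $\epsilon$ depends only on the rule and $\beta$, and $\epsilon(\zeta)\to0$ as $\zeta\to0$.*

*Proof.* Only the $b$ products $Sx^{(j)}$ need communication, so the bandwidth is $b$. We prove the four properties in order.

**Step 1.** The state matrix is the sum of $\sigma$ times an orthogonal matrix and a block shift of norm at most $\nu$. Its norm is at most $\gamma$.

**Step 2.** Direct multiplication gives $Z^{\mathsf T}UZ=W$ and $(U+U^{-1})Z=2ZW$. The Chebyshev recurrence then gives $Z^{\mathsf T}U^kZ=T_k(W)$, and hence

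$$
Z^{\mathsf T}(I-\sigma U)^{-1}Z=\sum_{k\ge0}\sigma^kT_k(W)=q(W).
$$

At equilibrium, $Z^{\mathsf T}x^{(j)}=\nu^{j-1}q(W)^ju$, so that $y^e=T_b(\xi(W))u/T_b(\xi(1))$.

This map fixes $\mathbf 1$. On $\mathcal G_\lambda$, the other eigenvalues of $W$ lie in $[-1,1-\lambda/\Delta]$, which the increasing function $\xi$ maps onto $[-1,1]$. The bias is thus at most $1/T_b(\xi(1))$. Finally, $q(t)-q(-1)$ is proportional to $(1+t)/(1-2\sigma t+\sigma^2)$. With $\kappa=\lambda/(2\Delta)$ this yields

$$
\xi(1)=2\,\frac{(1-\sigma)^2+4\sigma\kappa}{(1-\kappa)(1-\sigma)^2}-1=1+\frac{2\kappa}{1-\kappa}\Big(\frac{1+\sigma}{1-\sigma}\Big)^2.
$$

**Step 3.** We follow the stability argument of [1]. Let $d$ be its open distance, that is, the Euclidean distance after missing components are set to zero. Contraction and zero initialization give

$$
E_{k+1}\le\frac\gamma\beta E_k+\frac{d(x^e_{k+1},x^e_k)}{\sqrt{n_{k+1}}}.\tag{7}
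$$

Since $\|x^e_k\|\le\Pi\sqrt{n_k}/(1-\gamma)$, we obtain $E_k\le(\gamma/\beta)^kE_0+R$ with

$$
R=\frac{(1+1/\beta)\Pi}{(1-\gamma)(1-\gamma/\beta)}.
$$

Definition II.2 holds with $\delta=R'-R$.

**Step 4.** Truncate the Neumann series for $x^e_k$ after $j$ terms. The remainder has norm at most $\gamma^j\Pi\sqrt{n_k}/(1-\gamma)$. An agent's part of the truncated sum depends only on the links, ports and references of the at most $(\Delta+1)^j$ agents within distance $j$. Its norm is therefore at most $(\Delta+1)^{j/2}\Pi/(1-\gamma)$.

The truncated sums at times $k$ and $k+1$ differ at no more than $(\Delta+1)^j\zeta n_k$ agents. Hence the last term of (7) is at most

$$
K'\,\Pi\,\inf_{j\ge0}\big(\gamma^j+(\Delta+1)^j\sqrt\zeta\big),
$$

with $K'$ depending only on $\gamma$ and $\beta$. The infimum tends to zero with $\zeta$. Since $\|y_k-y^e_k\|$ is at most a fixed multiple of $\|x_k-x^e_k\|$, the claim follows from (7) and property 2. ∎

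Property 4 shows that the bias bound governs the tracking error under slow turnover, however large the network is. We can now state the full answer to our question.

**Corollary IV.2 (The cost of open stability).** *Let Assumption II.4 hold and let $\beta\in(0,1)$. Consider either the linear rules that are uniformly open stable with parameter $\beta$, or all rules that are $\beta$-contractive on $\mathcal G_\lambda$. In each class:*

1. *The infimum $\eta^\star$ of the bias at bandwidth $b$ satisfies (2). In particular, no rule in the class has zero bias.*
2. *For fixed $b,\Delta,\lambda$, the ratio $\eta^\star/(1-\beta)^{2b}$ stays between two positive constants as $\beta\to1$.*
3. *For $0<\eta\le\frac12$, the least bandwidth that achieves bias at most $\eta$ is, up to factors depending only on $\Delta$,*
$$
1+\frac{\ln(1/\eta)}{\ln\big(1+\sqrt\lambda/(1-\beta)\big)}.
$$

*Proof.* Part 1 follows from Theorem III.5 and from Theorem IV.1 with $\sigma<\gamma<\beta$ and $\sigma\to\beta$. Part 2 follows from

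$$
\Phi_b(\beta,\kappa)\sim2\left(\frac{(1-\kappa)(1-\beta)^2}{16\kappa}\right)^b\qquad(\beta\to1).
$$

For part 3, write $1/\Phi_b(\beta,\kappa)=\cosh(2b\operatorname{arsinh}s)$ with $s=\sqrt{\kappa/(1-\kappa)}\,(1+\beta)/(1-\beta)$. For both values of $\kappa$ in (2), $s$ is comparable to $\sqrt\lambda/(1-\beta)$, with constants depending only on $\Delta$. Moreover, $\operatorname{arsinh}s$ is comparable to $\ln(1+s)$, and $\operatorname{arcosh}(1/\eta)$ is comparable to $\ln(1/\eta)$. ∎

## V. Numerical examples

We evaluate the guaranteed biases at the values reported in the simulation of [1]: largest degree $\Delta=20$, connectivity $\lambda=0.9037$ and $\alpha=0.1$. For Dynamics 1 we take $\sigma=0.9$, so that all the filters have the same asymptotic convergence rate. The entries are values of the formulas above, not simulation results. They are upper bounds, which do not need Assumption II.4.

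| Rule | $b=1$ | $b=2$ | $b=3$ |
|---|---|---|---|
| Proportional cascade, $\varepsilon=0.01$ as in [1] | 0.92 | 0.84 | 0.77 |
| Proportional cascade, $\varepsilon=1/(2\Delta)$ | 0.82 | 0.67 | 0.54 |
| Dynamics 1 | 0.057 | $1.6\cdot10^{-3}$ | $4.5\cdot10^{-5}$ |

The improvement has costs. Dynamics 1 stores $b\Delta$ numbers per agent and sends different messages on different links, while the proportional cascade stores and broadcasts $b$ numbers. We have also made no attempt to optimize the transients or the turnover term $\epsilon(\zeta)$.

## VI. Conclusions

Under Assumption II.4, a steady-state bias is unavoidable for anonymous linear rules that are uniformly open stable, and for anonymous smooth rules that are contractive. More local memory cannot remove it. Each additional number per link multiplies the best bias by a factor of order $(1-\beta)^2$ as $\beta\to1$, compared with $1-\beta$ for an additional proportional stage.

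The two sides of (2) differ by the factor $2\Delta c_\Delta$ in the connectivity, and the exact dependence on $\Delta$ remains open. Our lower bound does not cover agents with unique identifiers, time-varying or nonsmooth rules, or stability relative to a set of equilibria as in [6]. For nonlinear rules it relies on the relative definition of bias, which includes references arbitrarily close to consensus.
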